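\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Ws}{\bar{W}_s}

\begin{document}

\title{Data-access in Split-and-Replicate Systems: A First-moment Proof of the Ghosh--Ramchandran Latency Bound in Light Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A storage system may cut each file into $k$ chunks, keep two copies of every chunk, and read the copy with the shorter queue. Ghosh and Ramchandran bounded the mean latency of this scheme for $(\tau^2,b)$-sub-exponential service times. Their model has server utilization $\lambda/k$, where $1/k<\lambda<1$, and assumes a double exponential bound on the queue lengths. We derive their inequality, with the same constants and under a weaker queue-length assumption, in two steps: a maximum is bounded by a sum, and a convex function by its chord. No truncation or moment generating function is needed. If $b\geq k^{-8}$, the residual service times may be arbitrary. If they are independent with the M/G/1 residual law, also given that a selected queue is busy, the proof covers all parameters and shows that the term involving $\tau$ and $b$ can be deleted. An example shows that the inequality can fail when neither condition holds.
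\end{abstract}

\begin{IEEEkeywords}
Distributed Storage, Mean Latency, Power of Two Choices
\end{IEEEkeywords}

\section{Introduction}

Splitting a file lets several servers work on one download, and replicating the pieces lets the scheduler avoid busy servers. The download ends when its slowest piece arrives. Its mean latency is therefore the expected maximum of $k$ sums, each with a random number of terms. The main result of Ghosh and Ramchandran \cite[Theorem 3]{GR} is an explicit bound on this quantity.

An example suggests why the bound should have a short proof. Take $k=10$ chunks with two copies each. In the model of \cite{GR}, a server is busy less than a tenth of the time. A read waits only if both copies are on busy servers, which has probability below $1/100$. So more than nine downloads in ten meet no queue at all, and very few meet two. Little is lost by adding up the queueing delays of all ten reads, and the mean of a sum is easy to compute.

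\subsection{Related Work and Our Contribution}

The double exponential decay of queue lengths under two choices is due to \cite{VDK} and \cite{Mitz} for exponential service. General service times are treated in \cite{BLP10,BLP13}, under an asymptotic independence ansatz. Coding and replication are compared by mean field methods in \cite{LRS}, and delivery policies by stochastic ordering in \cite{SBB}. A survey is given in \cite{AL}.

The closest work is \cite{GR}, which contains the only earlier argument for the bound that we know. It proves a sub-exponential maximal inequality in two regimes, truncates the longest queue, applies the inequality at every level above the truncation, and tunes the truncation against the double exponential tail.

Our starting point is the classical inequality $\max_i y_i\leq z+\sum_i(y_i-z)^+$, used by Lai and Robbins \cite{LR}. It underlies the order statistic bounds of \cite{BNT}, which were applied to storage latency in \cite{XLAC} and to low redundancy codes in \cite{GR}. We take $z$ to be the largest residual service time. Our contributions are as follows.

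\begin{itemize}
\item We prove the bound of \cite{GR} in its model, for all $k\geq2$ and $1/k<\lambda<1$, from first moments. The whole proof is Appendix~\ref{app:main}. For $b<k^{-8}$ it uses an explicit form, (A3) below, of the residual time model of \cite{GR}.

\item Under (A3), the bound holds without its leading term and for every service distribution of mean $1/k$.

\item We examine the assumptions separately in Appendix~\ref{app:assump}. For $k=2$, (A3) cannot simply be omitted. For large $k$ and $\tau=\mathcal{O}(1/k)$, independence of the selected queues can replace (A3), and our queue-length assumption follows from Little's law in the mean field model.
\end{itemize}

\subsection{System Model and $k$-split Scheduling Policy}
\label{sec:model}

We use the model of \cite[Section III]{GR}. A file has $k\geq2$ chunks, each stored on two servers, so that $n=2k$. The $L$ servers are treated as $k$ groups, one for each chunk, and $L\to\infty$. A group receives Poisson arrivals at rate $\lambda<1$ per server. Each arrival samples two queues and joins the shorter one. Service is first-come first-served, and a service time $X\geq0$ has mean $1/k$. The utilization is thus
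\[
\rho=\lambda/k .
\]
This normalization matters; see Remark~\ref{rem:load}. As in the proof in \cite{GR}, $\log$ has base $2$.

\section{Latency of Split-and-Replicate System}

\subsection{Mean Latency}

Let $Q_i$ be the length of the queue selected for chunk $i$, and let $R_i\geq0$ be its residual service time. The mean latency is defined in \cite[Eq.~(1)]{GR} as
\begin{equation}
\Ws(n,k)=\E\Big[\max_{1\leq i\leq k}(S_i+R_i)\Big],\quad
S_i=\sum_{j=1}^{Q_i}X_{j,i}.
\label{eq:W}
\end{equation}
Put $R^*=\max_iR_i$ and $M(k)=\E R^*$. As in \cite{GR}, we assume:

\smallskip
\noindent\textbf{(A1)} The $X_{j,i}$ are iid copies of $X$, independent of $(Q_1,\ldots,Q_k)$.

\subsection{Queue Lengths under the Power of Two Choices}

The standing assumption of \cite{GR}, made just before its Theorem~3, is that $\PP(Q_i\geq m)\leq\rho^{2^m}$ for $m\geq1$. Since $2^m\geq2m$, summing a geometric series gives the following weaker condition, which is all we use.

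\smallskip
\noindent\textbf{(A2)} For every $i$,
\[
\PP(Q_i\geq1)\leq\rho^2,\qquad \E(Q_i-1)^+\leq\frac{\rho^4}{1-\rho^2}.
\]

\subsection{Statistics of Residual Time}

In \cite{GR} the groups are treated as independent, and the $R_i$ are iid with the law of the remaining service time at a busy M/G/1 server,
\[
F_R(t)=k\int_0^t\PP(X>x)\,dx .
\]
Their joint law with the queue lengths is not specified there. We make it precise as follows.

\smallskip
\noindent\textbf{(A3)} For every $i$, given $\{Q_i\geq1\}$, the variables $R_1,\ldots,R_k$ are iid with distribution function $F_R$ and are independent of the service times in \eqref{eq:W}.

\section{Analysis of Mean Latency with Sub-Exponential Service Time}

\begin{definition}
$X$ is $(\tau^2,b)$-sub-exponential if $\E e^{s(X-\E X)}\leq e^{s^2\tau^2/2}$ whenever $|s|<1/b$.
\end{definition}

With the abbreviation
\[
r=\log(4\log k)-\log\log(k/\lambda)-1,
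\]
the two expressions in \cite[Theorem 3]{GR} are
\begin{align*}
\Phi_1&=2b\log k+\frac rk+\frac{2^{-r}}{k^4},\\
\Phi_2&=\tau\sqrt{2r\log k}+\frac rk+\frac{2^{-r}}{k^4}.
\end{align*}

\begin{theorem}
\label{thm:main}
Let $k\geq2$ and $1/k<\lambda<1$, and assume (A1) and (A2). Let $X$ be $(\tau^2,b)$-sub-exponential with mean $1/k$. If (A3) holds, or if $b\geq k^{-8}$, then
\begin{equation}
\Ws(n,k)\leq M(k)+
\begin{cases}
\Phi_1&\text{if }2b^2\log k\geq\tau^2r,\\
\Phi_2&\text{otherwise.}
\end{cases}
\label{eq:main}
\end{equation}
Under (A3) we have, even if $X$ is not sub-exponential,
\begin{equation}
\Ws(n,k)\leq M(k)+\frac rk+\frac{2^{-r}}{k^4}.
\label{eq:strong}
\end{equation}
\end{theorem}

\begin{remark}
The proof is in Appendix~\ref{app:main}. It does not use the conditions $\tau,b=\mathcal{O}(1/k)$ imposed in \cite{GR}.
\end{remark}

\begin{remark}
\label{rem:corner}
The statement in \cite{GR} mentions neither (A3) nor $b\geq k^{-8}$. If it is read as allowing any dependence between $R_i$ and $Q_i$, it is false: Appendix~\ref{app:example} gives a counterexample with $k=2$. The argument in \cite{GR} does not detect this, since it uses $r$ as a number of summands although $0<r<1$, and it discards a term as negligible.
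\end{remark}

\begin{remark}
\label{rem:load}
The bound is a light traffic statement. The system description in \cite[Section I-B]{GR} has $\lambda L$ file requests per unit time. If each of them sent a read to every group, the utilization would be $\lambda$, not the value $\lambda/k$ used in the analysis there, and \eqref{eq:main} would be false. Indeed, for exponential service, \eqref{eq:vdk} below would give $\Ws(n,k)\geq\frac1k\sum_{m\geq1}\lambda^{2^{m+1}-2}$. This diverges as $\lambda\to1$, while the right side of \eqref{eq:main} stays bounded.
\end{remark}

\subsection{The Assumptions for Large $k$}

The next two results are not needed for Theorem~\ref{thm:main}. Let $C=k^2\E X^2$. Expanding the sub-exponential inequality at $s=0$ gives $C\leq1+k^2\tau^2$. Hence both results apply to all large $k$ when $\tau=\mathcal{O}(1/k)$.

\begin{proposition}
\label{prop:res}
Let $1/k<\lambda<1$ and assume (A1) and (A2). If $Q_1,\ldots,Q_k$ are independent and $k\geq8C+1$, then \eqref{eq:strong} holds for arbitrary residual times.
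\end{proposition}

The mean field model of a server is the \emph{equilibrium environment} of \cite[Section 2]{BLP13}. This is a stationary first-come first-served queue that is offered Poisson arrivals of rate $2\lambda$. Each arrival compares the queue with an independent sample from the same stationary law. It joins if the queue is the shorter of the two, with ties broken by a fair coin. That this describes the limit $L\to\infty$ is the ansatz of \cite{BLP10}, on which \cite{GR} also relies; we do not prove it.

\begin{proposition}
\label{prop:queue}
Let each $Q_i$ be the smaller of two independent queue lengths from an equilibrium environment. If $k^2\geq1+C^2$, then (A2) holds.
\end{proposition}

\subsection{(Special Case): Memory-less Distribution}

For exponential service and two choices at utilization $\rho$, the limiting stationary length $Z$ of one queue satisfies \cite{VDK}
\begin{equation}
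\PP(Z\geq m)=\rho^{2^m-1}.
\label{eq:vdk}
\end{equation}
The shorter of two such queues has tail $\rho^{2^{m+1}-2}\leq\rho^{2m}$, so (A2) holds. In \cite[Eq.~(2)]{GR} the $R_i$ are further independent copies of $X$. Thus (A3) holds and $M(k)=H(k)/k$, where $H(k)$ is the harmonic number. Lemma~\ref{lem:sum} below then gives
\[
\frac{H(k)}{k}\leq\Ws(n,k)\leq\frac{H(k)}{k}+\frac1{k^2-1}.
\]
So in this model $\Ws(n,k)\sim H(k)/k$ as $k\to\infty$, which identifies the constant in \cite[Eq.~(3)]{GR}.

\section{Conclusion and Future Work}

At utilization $\lambda/k$ and under (A1) and (A2), the mean latency exceeds $M(k)$ by at most $1/(k^2-1)$. This is why first moments suffice for Theorem~\ref{thm:main}. When the utilization stays fixed as $k$ grows, many reads of one file wait at once, and a sum is a poor substitute for a maximum. Explicit bounds in that regime would need a different argument.

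\appendices

\section{Split-and-Replicate System}
\label{app:main}

\begin{lemma}
\label{lem:sum}
Under (A1) and (A2),
\[
\Ws(n,k)\leq M(k)+\theta\rho^2+\frac{\rho^4}{1-\rho^2}
\]
with $\theta=1$. If (A3) also holds, we may take $\theta=5/6$.
\end{lemma}

\begin{IEEEproof}
Let $G_i=R^*-R_i\geq0$. Pointwise,
\begin{align*}
\max_i(S_i+R_i)&\leq R^*+\sum_{i=1}^k(S_i-G_i)^+,\\
(S_i-G_i)^+&\leq\ind{Q_i\geq1}(X_{1,i}-G_i)^++\sum_{j=2}^{Q_i}X_{j,i}.
\end{align*}
By (A1) and (A2), the last two terms have means at most $\rho^2/k$ and $\rho^4/(k(1-\rho^2))$. Summing over $i$ gives the claim with $\theta=1$.

Now assume (A3) and condition on $\{Q_i\geq1\}$. The function $F_R$ is concave with $F_R(0)=0$, hence subadditive. It is also continuous, so $F_R(R_1),\ldots,F_R(R_k)$ are iid uniform on $[0,1]$, with maximum $F_R(R^*)$. Since $k\,\E(X-t)^+=1-F_R(t)$ for $t\geq0$, the conditional expectations satisfy
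\begin{align*}
k\,\E(X_{1,i}-G_i)^+&=1-\E F_R(R^*-R_i)\\
&\leq1-\E F_R(R^*)+\E F_R(R_i)\\
&=1-\frac{k}{k+1}+\frac12\leq\frac56 .
\end{align*}
This improves the bound $\rho^2/k$ above by the factor $5/6$.
\end{IEEEproof}

\begin{lemma}
\label{lem:chord}
Let $k\geq2$ and $1/k<\lambda<1$. If $f$ is a power series with nonnegative coefficients and $f(k^{-2})\leq1/(k^2-1)$, then
\[
f(\rho^2)\leq\frac rk+2^{-r}f(k^{-4}).
\]
\end{lemma}

\begin{IEEEproof}
Put $u=2^{-r}=\log(k/\lambda)/(2\log k)$. Then $\frac12<u<1$ and $\rho^2=k^{-4u}$. The function $v\mapsto f(k^{-4v})$ is a nonnegative combination of exponentials, so it lies below its chord on $[\frac12,1]$:
\[
f(\rho^2)\leq2(1-u)f(k^{-2})+(2u-1)f(k^{-4}).
\]
Now use $1-u\leq r\ln2\leq\frac34r$, $k^2-1\geq\frac32k$, and $2u-1\leq u$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $f(x)=\theta x+x^2/(1-x)$, which is at most $x/(1-x)$. The two lemmas give
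\[
\Ws(n,k)\leq M(k)+\frac rk+\frac{2^{-r}}{k^4}\Big(\theta+\frac1{k^4-1}\Big).
\]
Under (A3) the bracket is at most $\frac56+\frac1{15}<1$, which proves \eqref{eq:strong}. With $\theta=1$, the right side exceeds that of \eqref{eq:strong} by at most $2k^{-8}$, and this is at most $2b\log k$ if $b\geq k^{-8}$. Either way, $\Ws(n,k)\leq M(k)+\Phi_1$. Finally, $\Phi_1<\Phi_2$ when $2b^2\log k<\tau^2r$, so \eqref{eq:main} follows.\hfill$\blacksquare$

\section{Complements on the Assumptions}
\label{app:assump}

\subsection{The Example of Remark~\ref{rem:corner}}
\label{app:example}

Let $k=2$ and $X\equiv\frac12$, which is sub-exponential for all $\tau,b>0$. Let $U_1,U_2$ be independent and uniform on $(0,1)$. With $a_m=\rho^{2^m}$, set
\[
R_i=U_i/2,\qquad Q_i=\#\{m\geq1:U_i>1-a_m\}.
\]
The pairs $(Q_i,R_i)$ are iid, $R_i$ has law $F_R$, and $\PP(Q_i\geq m)=\rho^{2^m}$. The index with the larger $U_i$ maximizes both $Q_i$ and $R_i$. Since $a_m^2=a_{m+1}$ and $\rho>\frac14$,
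\begin{align*}
\Ws(4,2)-M(2)&=\frac12\sum_{m\geq1}(2a_m-a_m^2)\\
&\geq\rho^2+\frac{\rho^4}{2}>\frac1{16}+\frac1{512}.
\end{align*}
But $\Phi_1$ and $\Phi_2$ both tend to $\frac1{16}$ as $\lambda\downarrow\frac12$ and $\tau,b\downarrow0$. So \eqref{eq:main} fails near this limit.

\subsection{Proof of Proposition~\ref{prop:res}}

Let $Y_i=\ind{Q_i\geq1}X_{1,i}$, $\bar F(t)=\PP(X>t)$, and $q=\rho^2\bar F(t)$. Since $kq\leq1$, independence and the third Bonferroni inequality give
\[
\PP\big(\max_iY_i>t\big)\leq1-(1-q)^k\leq kq-\frac{k(k-1)}3q^2 .
\]
Put $t_0=C/(2k)$. From $(X-t_0)^+\leq X^2/(4t_0)$ we get $\int_0^{t_0}\bar F\geq1/(2k)$. The Cauchy--Schwarz inequality then gives $\int_0^\infty\bar F^2\geq1/(2kC)$. Integrating over $t$,
\[
\E\max_iY_i\leq\rho^2-\frac{k-1}{6C}\rho^4\leq\rho^2-\frac43\rho^4 .
\]
The terms with $j\geq2$ in $S_1,\ldots,S_k$ have total mean at most $\rho^4/(1-\rho^2)\leq\frac43\rho^4$. Hence $\Ws(n,k)\leq M(k)+\rho^2$. Apply Lemma~\ref{lem:chord} with $f(x)=x$.\hfill$\blacksquare$

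\subsection{Proof of Proposition~\ref{prop:queue}}

We adapt the standard mean value analysis of the M/G/1 queue \cite{AR}. Let $Z$ be the stationary queue length and $V$ the remaining service time, with $V=0$ at an idle server. Let $(Z',V')$ be an independent copy. Put $Q=\min(Z,Z')$, $p_m=\PP(Z\geq m)$ and $T=\E(Z-1)^+=\sum_{m\geq2}p_m$. The queue is dominated by the M/G/1 queue that accepts every offered arrival. That queue has utilization $2\rho<1$ and $\E X^2<\infty$, so $T<\infty$.

Poisson arrivals see the stationary law. By symmetry, jobs are therefore accepted at rate $\lambda$, and an accepted job sees a state distributed as the selected one of $(Z,V)$ and $(Z',V')$. A job of size $X$ contributes $X$ to the busy time and $X^2/2$ to the time integral of $V$. Thus $p_1=\rho$ and $\E V=\lambda\E X^2/2$. In particular, $\PP(Q\geq1)=\rho^2$.

An accepted job waits for $(Q-1)^+$ full services and for a residual time of at most $V\ind{Z'\geq1}+V'\ind{Z\geq1}$. By Little's law and $p_m\leq\rho$,
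\[
T\leq\lambda\Big(\frac1k\sum_{m\geq2}p_m^2+2\rho\,\E V\Big)\leq\rho^2T+C\rho^3 .
\]
Consequently
\[
\E(Q-1)^+=\sum_{m\geq2}p_m^2\leq T^2\leq\frac{\rho^4}{1-\rho^2}\cdot\frac{C^2\rho^2}{1-\rho^2}.
\]
The last factor is at most $1$, because $\rho^2(1+C^2)\leq\rho^2k^2<1$.\hfill$\blacksquare$

\end{document}
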